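# The Signed Model Is the Best Binary Model for Convex Empirical Risk Minimization in the Gaussian Proportional Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Taheri, Pedarsani and Thrampoulidis described unregularized convex empirical risk minimization in binary models by a system of three equations, for isotropic Gaussian features and sampling ratio $m/n\to\delta$. For each fixed label function, they bounded the performance of all convex losses. We optimize over the label function as well.

For every $\delta>1$, every label function and every convex margin loss, no solution of their system has higher correlation than the optimal curve of the noiseless Signed model. Equality is possible only for the label functions $\pm\,\mathrm{sign}$. For the corresponding system with a ridge penalty and label-dependent convex losses, the exact optimum at every $\delta>0$ is the Bayes-optimal curve of the Signed model. With $K$ labels, we find the optimal leading constant for that system as $\delta\to\infty$. The bounds apply to the estimators whenever the system describes them.

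Two examples show that these results are not consequences of general information bounds. The known Fisher-information bound, minimized over label functions, is zero for large $\delta$. Under any sufficiently small rate of label flips, a non-monotone label function beats the sign for large $\delta$.

## 1 Introduction

### 1.1 Motivation

Sharp asymptotics make it possible to ask exactly how good a family of estimators can be. For binary observations, Taheri, Pedarsani and Thrampoulidis [1] studied this question for convex empirical risk minimization (ERM). They bounded the correlation of every convex loss in terms of a Fisher information, and constructed an optimal loss for the Signed model.

Their theory allows an arbitrary label function, so it leaves a second quantity to optimize. In one-bit sensing the label function is the quantizer, and the designer chooses it. A label function with many sign changes can have far more Fisher information than the sign. Such quantizers achieve exponentially small error when decoding is unrestricted [9]. This suggests that a better label function, with a matched convex loss, might improve on the best curve of [1].

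We show that it cannot, at any sampling ratio. The reason is a rearrangement inequality for monotone test functions, which is where convexity of the loss enters.

**Notation.** We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $Q=1-\Phi$, and $x_+=\max\{x,0\}$. Throughout, $G$ and $S$ are independent standard normal variables, and $\tau=\sqrt{1+\sigma^2}$.

### 1.2 Problem statement

**Model.** We observe $y_i=f(\mathbf a_i^T\mathbf x_0)$ for $i\le m$, where $\|\mathbf x_0\|_2=1$, the $\mathbf a_i\sim\mathcal N(0,\mathbf I_n)$ are independent, and $m/n\to\delta$. The label function $f$ may be random. It is specified by measurable probabilities $\pi_j(s)=\mathbb P(f(s)=j)$. Labels are $\pm1$ unless stated otherwise, and the *Signed model* is $f=\mathrm{sign}$.

**Loss function.** The estimators of [1] use a convex *margin loss* $\ell$:

$$\widehat{\mathbf x}=\arg\min_{\mathbf x}\frac1m\sum_{i=1}^m\ell(y_i\mathbf a_i^T\mathbf x).\tag{1}$$

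We also consider one convex loss $\ell_j$ per label, together with a ridge parameter $r\ge0$:

$$\widehat{\mathbf x}=\arg\min_{\mathbf x}\frac1m\sum_{i=1}^m\ell_{y_i}(\mathbf a_i^T\mathbf x)+\frac r2\|\mathbf x\|_2^2.\tag{2}$$

Losses are closed and proper, and may take the value $+\infty$.

**Performance measure.** We write the absolute correlation of $\widehat{\mathbf x}$ with $\mathbf x_0$ as $(1+\sigma^2)^{-1/2}$ and call $\sigma$ the *effective noise*. As in [1], we study the value of $\sigma$ given by the asymptotic system (3) below. Section 2.2 recalls when this is the limit for the estimator.

### 1.3 Contributions and organization

- **The best binary model.** For (1) and every $\delta>1$, the least effective noise among solutions of (3), over all label functions and convex losses, is that of the Signed model with its optimal loss. Only $\pm\,\mathrm{sign}$ attains it. See Section 3.1.
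- **Regularization and general losses.** For (2) with binary labels and every $\delta>0$, the least effective noise among solutions of (3) is the Bayes-optimal one for the Signed model. With $K$ labels it is $(c_\star+o(1))/((K-1)\delta)$ as $\delta\to\infty$, where $c_\star\approx1.388$. See Section 3.2.
- **Examples.** For square-wave labels and large $\delta$, our bound improves that of [1] by an unbounded factor. For (1) with a small rate of label flips and large $\delta$, the sign is no longer the best label function. See Section 4.

The two inequalities behind these results are proved in Appendices A and B.

### 1.4 Related work

*(a) Optimal losses for a fixed model.* Fisher-information limits for high-dimensional M-estimation originate in linear regression [5, 6]. The closest works are [1] and its ridge-regularized sequel [2], which give a bound and a candidate optimal loss for each label function. Aubin et al. [3] designed a loss and regularizer attaining the Bayes error, whose value was established rigorously in [4]. The losses that attain our bounds come from these works. Our contribution is the converse over all label functions. Feng et al. [7] exploit monotonicity of the loss derivative to find the best convex loss in classical linear regression, for a given noise law.

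*(b) Quantizer design.* Error lower bounds of order $1/\delta$ are known for sign measurements [8] and for quantizers whose cells are intervals (see [9]). Boufounos [9] avoids them with a square-wave quantizer and consistent reconstruction. Our bounds allow arbitrary cells and restrict the decoder instead.

*(c) Extremality of half-spaces.* Half-spaces maximize Gaussian noise stability [10] and mutual information [11] at fixed mean. These theorems do not give ours, since the sign does not maximize Fisher information (Section 4.1). Our proofs use the classical layer-cake and two-point reflection techniques, and the Gaussian gradient bound of Bakry and Ledoux [12].

## 2 Asymptotic predictions

### 2.1 Definitions

**Moreau envelopes.** Let $\mathcal M_\ell(x;\lambda)=\min_v\{(x-v)^2/(2\lambda)+\ell(v)\}$, and let $\mathcal M'_\ell$ be its derivative in $x$. The function $\lambda\mathcal M'_\ell(\cdot\,;\lambda)$ is nondecreasing and 1-Lipschitz. Conversely, every nondecreasing 1-Lipschitz function equals $\mathcal M'_\ell(\cdot\,;1)$ for some closed proper convex $\ell$ [13].

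**A system of equations.** Let $Y=f(S)$, with $G$ independent of $(S,Y)$, and put $\Psi=\mathcal M'_{\ell_Y}(\alpha G+\mu S;\lambda)$. The system associated with (2) is

$$\mathbb E[S\Psi]=-r\mu,\qquad \lambda^2\delta\,\mathbb E[\Psi^2]=\alpha^2,\qquad \lambda\delta\,\mathbb E[G\Psi]=\alpha(1-r\lambda\delta).\tag{3}$$

A *solution* is a triple with $\mu\ne0$ and $\alpha,\lambda>0$. Its effective noise is $\sigma=\alpha/|\mu|$. For margin losses $\ell_y(u)=\ell(yu)$, replacing $G$ by $YG$ turns (3) into the system of [2], and into that of [1] when $r=0$.

In the latter case, set $Z=\mathrm{sign}(\mu)SY$, $W=Z+\sigma G$ and $\psi(w)=(\lambda/|\mu|)\mathcal M'_\ell(|\mu|w;\lambda)$. As observed in [1], the system becomes

$$\mathbb E[Z\psi(W)]=0,\qquad \mathbb E[\psi(W)^2]=\sigma^2/\delta,\qquad \mathbb E[G\psi(W)]=\sigma/\delta.\tag{4}$$

Conversely, a nondecreasing 1-Lipschitz $\psi$ satisfying (4) with $Z=SY$ gives a convex loss for which $(\mu,\alpha,\lambda)=(1,\sigma,1)$ is a solution.

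**Lemma 2.1 (Building solutions).** *Let $\mathbb EZ\ne0$ and $\sigma>0$, and let $\chi$ be nondecreasing, Lipschitz and non-constant. Put*

$$d=\frac{\mathbb E[Z\chi(W)]}{\mathbb EZ},\qquad a=\mathbb E[\chi'(W)],\qquad V=\mathbb E[(\chi(W)-d)^2].$$

*Then $\psi=(\sigma^2a/V)(\chi-d)$ satisfies (4) with $\delta=V/(\sigma a)^2$.*

*Proof.* Gaussian integration by parts gives $\mathbb E[G\chi(W)]=\sigma a$. Substitute this in (4). ∎

### 2.2 From the system to the estimator

We quote the following results for real-valued convex margin losses.

- **Without regularization** [1, Thm. 2.1 and Prop. 2.1]. Suppose that $\delta>1$, the minimizers of (1) form a bounded set, and the system has a unique solution, with $\mu\neq0$. Then the absolute correlation converges almost surely to $(1+\sigma^2)^{-1/2}$. A solution is unique if $\ell$ is strictly convex and $C^1$, $\ell'(0)\ne0$, and $SY$ has a positive density on $\mathbb R$.
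- **With regularization** [2, Thm. 3.1]. Suppose that $r>0$ and $\mathbb E[SY]\ne0$. Let $\ell$ be twice differentiable and bounded below, with $\ell'(0)\ne0$ and $\mathbb E\ell(G)<\infty$. Then the system has a unique solution, and the same limit holds in probability.

Under either set of hypotheses, our bounds are bounds on the limiting correlation of the estimator. For other losses they are statements about (3).

### 2.3 The Signed model

Define

$$R=\frac{\varphi}{\Phi},\qquad F=\frac{\varphi^2}{\Phi}+\frac{\varphi^2}{Q}=\frac{\varphi^2}{\Phi Q},\qquad J(\sigma)=\mathbb E\,F(G/\sigma).$$

We have $-1<R'<0$, because $R'(x)=-R(x)\,\mathbb E[x-G\mid G<x]$ and $1+R'(x)=\mathrm{Var}(G\mid G<x)$. Hence $(\log F)'(x)=-\int_{-x}^x(1+R')<0$ for $x>0$. So $F$ is even and strictly decreasing on $[0,\infty)$, and $J$ increases strictly from $0$ to $2/\pi$.

It follows that the functions

$$\Delta_{\rm B}(\sigma)=\frac1{\tau^2J(\sigma)},\qquad \Delta_{\rm sgn}(\sigma)=\Delta_{\rm B}(\sigma)+\frac{\sigma^2}{\tau^2}=1+\frac{1/J(\sigma)-1}{\tau^2}$$

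are strictly decreasing, with ranges $(0,\infty)$ and $(1,\infty)$. Denote their inverses by $\sigma_{\rm B}(\delta)$ and $\sigma_{\rm sgn}(\delta)$. Put $c_0=\int_{\mathbb R}F$ and $c_\star=\sqrt{2\pi}/c_0$. Since $J(\sigma)\sim\sigma/c_\star$ as $\sigma\to0$, both inverses are asymptotic to $c_\star/\delta$.

The equation $\delta=\Delta_{\rm B}(\sigma)$ is the Bayes-optimal fixed-point equation of the Signed model with a Gaussian prior, at overlap $1/\tau^2$ [3, 4]. We identify $\sigma_{\rm sgn}$ below.

**A rotation.** The variables

$$X=(S+\sigma G)/\tau,\qquad N=(G-\sigma S)/\tau$$

are independent standard normals, with $S=(X-\sigma N)/\tau$ and $G=(\sigma X+N)/\tau$. The density of $X/\sigma$ is $\omega(x)=\sigma\varphi(\sigma x)$. For a label $j$, let

$$P_j(x)=\mathbb P(Y=j\mid X=\sigma x)=\int\pi_j(\sigma u/\tau)\,\varphi(x-u)\,du.$$

Differentiating under the integral gives

$$P_j'(x)=-\mathbb E[N\mathbf 1_{\{Y=j\}}\mid X=\sigma x],\qquad |P_j'|\le\varphi(\Phi^{-1}(P_j)).\tag{5}$$

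The inequality holds because, among $[0,1]$-valued functions of $N$ with a given mean, indicators of half-lines have the largest absolute covariance with $N$.

Let $W_0=|S|+\sigma G$. The pair $(|S|,G)$ has the law of $(S,G)$ given $N<X/\sigma$. Therefore, for $b\in\mathbb R$,

$$h_b(w):=\mathbb E\big[G-b|S|\,\big|\,W_0=w\big]=\frac{\sigma-b}{\tau^2}\,w-\frac{1+b\sigma}{\tau}\,R\Big(\frac{w}{\sigma\tau}\Big).$$

The density of $W_0$ is $(2/\tau)\varphi(w/\tau)\Phi(w/(\sigma\tau))$. By symmetry, $\mathbb E[W_0R(W_0/(\sigma\tau))]=0$ and $\mathbb E[R(W_0/(\sigma\tau))^2]=J(\sigma)$. Thus

$$\mathbb E[h_b(W_0)^2]=\frac{(\sigma-b)^2+(1+b\sigma)^2J(\sigma)}{\tau^2}.\tag{6}$$

**The bound of [1].** Let $\mathcal I$ be the Fisher information of $SY+\sigma G$, and let

$$\kappa_f(\sigma)=\frac{\sigma^2(\tau^2\mathcal I-1)}{1-\sigma^2+\sigma^4\mathcal I}.$$

Theorem 3.1 of [1] bounds the effective noise below by the least root $\sigma_{\rm opt}(f,\delta)$ of $\kappa_f(\sigma)=1/\delta$.

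For odd $f$, the density of $SY+\sigma G$ is $(2/\tau)\varphi(w/\tau)P_1(w/(\sigma\tau))$, and $P_1'$ is even. With $J_f=\sum_j\int\omega\,(P_j')^2/P_j$, we get $\mathcal I=(\sigma^2+J_f)/(\sigma\tau)^2$, and so

$$\kappa_f(\sigma)=\frac{\tau^2J_f}{1+\sigma^2J_f}.\tag{7}$$

For the sign, $J_f=J$ and $\kappa_f=1/\Delta_{\rm sgn}$. Hence $\sigma_{\rm sgn}$ is the optimal curve of the Signed model shown in Figure 1 of [1].

## 3 On optimal label functions

### 3.1 Fundamental limitations

**Theorem 3.1 (Best binary model).** *Let $\delta>1$ and $r=0$. For every binary label function and every convex margin loss, each solution of (3) satisfies*

$$\sigma\ge\sigma_{\rm sgn}(\delta).$$

*Equality forces $Y=\mathrm{sign}(S)$ almost surely or $Y=-\mathrm{sign}(S)$ almost surely. For the Signed model, some closed proper convex loss has a solution attaining equality.*

The correlations computed for the Signed model in Table 1 of [1], such as $0.8168$ at $\delta=2$ and $0.9457$ at $\delta=4$, are therefore the limits over all binary models.

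The only property shared by all label functions is $|SY|=|S|$. The next proposition, proved in Appendix A, shows that this is enough.

**Proposition 3.1 (Folding inequality).** *Let $\sigma>0$ and $b\ge0$. Let $Z$ be independent of $G$, with $|Z|$ distributed as $|S|$, and put $W=Z+\sigma G$. Every nondecreasing $\psi$ with $\mathbb E[\psi(W)^2]<\infty$ satisfies*

$$2\,\mathbb E[(G-bZ)\psi(W)]-\mathbb E[\psi(W)^2]\le\mathbb E[h_b(W_0)^2].\tag{8}$$

*If $b>0$ and equality holds, then $Z\ge0$ almost surely or $Z\le0$ almost surely.*

*Proof of Theorem 3.1.* Write $J=J(\sigma)$. The right side of (6) is minimized at

$$b=\frac{\sigma(1-J)}{1+\sigma^2J}>0,$$

where it equals $\tau^2J/(1+\sigma^2J)=1/\Delta_{\rm sgn}(\sigma)$.

Take $\psi$ from (4) and apply (8) to $\psi/\sigma$ with this $b$. The left side is $2/\delta-1/\delta$, so $\delta\ge\Delta_{\rm sgn}(\sigma)$. Since $\Delta_{\rm sgn}$ is decreasing, $\sigma\ge\sigma_{\rm sgn}(\delta)$. The equality case follows from that of Proposition 3.1.

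For attainment, let $\sigma=\sigma_{\rm sgn}(\delta)$. Minimality in $b$ gives $\mathbb E[|S|h_b(W_0)]=0$, and hence $\mathbb E[Gh_b(W_0)]=\mathbb E[h_b(W_0)^2]=1/\delta$. So (4) holds for $Z=|S|$ and

$$\psi_0(w)=\sigma h_b(w)=\frac{\sigma^2Jw-\sigma\tau R(w/(\sigma\tau))}{1+\sigma^2J}.$$

Since $-1<R'<0$, we have $0<\psi_0'<1$. Thus $\psi_0$ comes from a convex loss, which is the optimal loss of [1, Thm. 3.2]. ∎

**Remark 1 (Sharpness for actual estimators).** The optimal loss is infinite on a half-line. It can be approximated by losses covered by Section 2.2.

Fix $\sigma$. Let $\chi$ equal $\psi_0$ on $[-T,\infty)$ and follow its tangent line to the left of $-T$. Flip the Signed labels with probability $e^{-T}$. In Lemma 2.1 we then have $d=O(e^{-T})$ and $\sigma^2a/V=1+O(e^{-T})$.

The slope of $\chi$ is bounded away from $0$. It is also at most $1-cT^{-2}$ for some $c>0$, since $\mathrm{Var}(G\mid G<x)\sim x^{-2}$ as $x\to-\infty$. For large $T$, the resulting loss is therefore finite, $C^1$ and strongly convex. Also $\ell'(0)\ne0$, because $\psi(0)<0$. The limit theorem of [1] applies, and the estimator has effective noise $\sigma$ at a ratio that tends to $\Delta_{\rm sgn}(\sigma)$ as $T\to\infty$.

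### 3.2 Regularization, general losses and more labels

Label-dependent losses can exploit label functions that margin losses cannot, such as the indicator of a symmetric interval. The sign remains optimal when the ridge parameter is also free.

**Theorem 3.2 (General convex losses).** *Let $\delta>0$ and $r\ge0$. Consider any label function with $K\ge2$ values, any convex losses $\ell_j$, and any solution of (3).*

*(a) If $K=2$, then $\sigma\ge\sigma_{\rm B}(\delta)$. For every $\delta$, the Signed model has a solution attaining equality, for suitable losses and $r>0$.*

*(b) For every $K$,*

$$\sigma(1+\sigma^2)\ge\frac{c_\star}{(K-1)\delta}.$$

*For fixed $K$ and $\delta\to\infty$, suitable threshold quantizers, losses and ridge parameters have solutions with $(K-1)\delta\sigma\to c_\star$.*

The proof uses a second inequality, established in Appendix B.

**Proposition 3.2 (Information on an interval).** *Let $P_1,\dots,P_K$ be $C^1$ functions with values in $(0,1)$ that sum to one and satisfy the inequality in (5). For nondecreasing $u_1,\dots,u_K$ and $\rho>0$, put*

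$$I(\rho)=\sum_{j=1}^K\int_{-\rho}^{\rho}\big(-2u_jP_j'-u_j^2P_j\big)\,dx.$$

*Then $I(\rho)\le(K-1)c_0$. If $K=2$, then $I(\rho)\le\int_{-\rho}^{\rho}F$.*

*Proof of Theorem 3.2.* Replacing $S$ by $-S$ and reflecting $f$, we may assume $\mu>0$. Eliminating $r$ from (3) gives $\mathbb E[(\mu G-\alpha S)\Psi]=\alpha\mu/(\lambda\delta)$. By the second equation, this says

$$\mathbb E[N\Psi]=\frac{\sqrt{\mathbb E[\Psi^2]}}{\tau\sqrt\delta}>0.$$

Discard labels of probability zero. At least two remain, since otherwise $\Psi$ would be independent of $N$. So $0<P_j<1$ for each remaining label.

Write $(\mathbb E[N\Psi]/\mathbb E[\Psi^2])\,\Psi=u_Y(X/\sigma)$, where each $u_j$ is nondecreasing and Lipschitz. Using (5) and $\omega(x)=\int_{|x|}^\infty(-\omega'(\rho))\,d\rho$, we obtain

$$\frac1{\tau^2\delta}=2\,\mathbb E[Nu_Y(X/\sigma)]-\mathbb E[u_Y(X/\sigma)^2]=\int_0^\infty(-\omega'(\rho))\,I(\rho)\,d\rho.$$

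By Proposition 3.2, the right side is at most $(K-1)c_0\,\omega(0)=(K-1)\sigma/c_\star$. When $K=2$ it is at most $\int\omega F=J(\sigma)$. This proves both bounds.

For attainment, let the label cells be intervals, and set

$$\psi_j(w)=-\sigma\tau\,(\log P_j)'\big(w/(\sigma\tau)\big).$$

Then $\psi_j'$ is one minus the variance of a standard normal conditioned on an interval, so $0\le\psi_j'\le1$. Choose $\ell_j$ with $\mathcal M'_{\ell_j}(\cdot\,;1)=\psi_j$. At $(\mu,\alpha,\lambda)=(1,\sigma,1)$ we have $\Psi=\sigma\tau\,\mathbb E[N\mid X,Y]$, and therefore

$$\mathbb E[S\Psi]=-\sigma^2J_f,\qquad\mathbb E[\Psi^2]=\sigma^2\tau^2J_f,\qquad\mathbb E[G\Psi]=\sigma J_f.$$

Thus (3) holds with $r=\sigma^2J_f$ and $\delta=1/(\tau^2J_f)$. Taking $f=\mathrm{sign}$ completes (a).

For (b), place the thresholds at $j\sqrt\sigma$ for $1\le j<K$, and let $\sigma\to0$. In the variable $x$ they lie at $x_j=j\tau/\sqrt\sigma$. Their spacing diverges, while $\sigma x_j\to0$. At $x_j+x$, the two adjacent label probabilities converge with their derivatives to $\Phi(x)$ and $Q(x)$, and $\omega/\sigma\to\varphi(0)$.

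Fatou's lemma on disjoint windows gives $\liminf J_f/\sigma\ge(K-1)/c_\star$. Together with the lower bound, this yields $(K-1)\delta\sigma\to c_\star$. Since $\delta$ depends continuously on $\sigma$, all large $\delta$ occur. ∎

## 4 Special cases

### 4.1 Square waves

Theorem 3.1 cannot be obtained by optimizing the bound of [1] over $f$.

**Proposition 4.1.** *Let $f_L(s)=\mathrm{sign}\sin(\pi s/L)$. There is $\delta_0$ such that, for every $\delta>\delta_0$, we have $\sigma_{\rm opt}(f_L,\delta)\to0$ as $L\to0$. For such $\delta$ and small $L$, the equation $\kappa_{f_L}(\sigma)=1/\delta$ has more than one root.*

The last assertion shows that uniqueness of the root, left open in [1, App. C.1], fails for general label functions.

*Proof.* Write $P=P_1$. By (5), $(P')^2/(P(1-P))\le F(\Phi^{-1}(P))\le2/\pi$. We evaluate the continuous function (7) at three scales.

First fix $L$ and let $\sigma\to0$. Then $P(X/\sigma)$ tends to $0$ or $1$ almost surely, so $\kappa_{f_L}(0+)=0$.

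Next choose $\sigma_L$ so that $\sigma_L/\sqrt{1+\sigma_L^2}=L$. At this noise level, $P$ is a non-constant periodic function that does not depend on $L$. As $L\to0$ the density $\omega$ spreads out, so $\kappa_{f_L}(\sigma_L)$ tends to the average of $(P')^2/(P(1-P))$ over a period. Call this positive number $1/\delta_0$.

Finally fix $\sigma=1$ and let $L\to0$. Then $P\to1/2$ and $P'\to0$ pointwise, so $\kappa_{f_L}(1)\to0$.

For $\delta>\delta_0$ and small $L$, there is thus one root in $(0,\sigma_L)$ and another in $(\sigma_L,1)$. ∎

### 4.2 Noisy labels

One might expect the Noisy-signed model to be the best among label functions followed by random flips. This is false. Let $f_\flat(s)=\mathrm{sign}(s)$ for $|s|>1/2$, and $f_\flat(s)=-\mathrm{sign}(s)$ otherwise.

**Proposition 4.2.** *Consider margin losses with $r=0$, and flip each label independently with probability $\varepsilon$. For every sufficiently small $\varepsilon>0$ and all $\delta\ge\delta_0(\varepsilon)$:*

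*(a) starting from $\mathrm{sign}$, every solution for every convex loss has $\delta\sigma^2\ge1.5\,\varepsilon$;*

*(b) starting from $f_\flat$, some convex loss has a solution with $\delta\sigma^2\le1.3\,\varepsilon$.*

*Proof.* (a) Reflecting the loss if necessary, take $\mu>0$. The law of $Z$ is a mixture of the laws of $S$ and $|S|$, with weights $2\varepsilon$ and $1-2\varepsilon$. Under the first component, $G-\sigma Z$ is centered and independent of $W$. For the second component we use $h_\sigma$ and the density of $W_0$. Together with (4), this gives

$$\frac\sigma\delta=\mathbb E[(G-\sigma Z)\psi(W)]=-2(1-2\varepsilon)\,\sigma\varphi(0)\,\mathbb E\psi(\sigma G).$$

Monotonicity of $\psi$ gives

$$-\psi(w)\le\left(\frac{\mathbb E[\psi(W)^2]}{\mathbb P(W\le w)}\right)^{1/2}\le\frac{\sigma}{\sqrt{2\varepsilon\delta\,\Phi(w/\tau)}}.$$

Combining the two displays,

$$\delta\sigma^2\ge\frac{\pi\varepsilon}{2}\Big(\mathbb E\big[(2\Phi(\sigma G/\tau))^{-1/2}\big]\Big)^{-2}.$$

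The expectation tends to $1$ as $\sigma\to0$, since $\Phi(-|G|)^{-1/2}$ is integrable. If $\delta\sigma^2<1.5\,\varepsilon$ and $\delta$ is large, then $\sigma$ is small, and we contradict $\pi/2>1.5$.

(b) Here $Z$ has density $2(1-\varepsilon)\varphi$ on $(-\frac12,0)\cup(\frac12,\infty)$ and $2\varepsilon\varphi$ elsewhere. Its mean is $(1-2\varepsilon)(4\varphi(\frac12)-2\varphi(0))>0$.

Let $\chi$ be smooth and nondecreasing, equal to $-1$ on $(-\infty,-\frac12]$ and to $0$ on $[-\frac12+\varepsilon^2,\infty)$. As $\sigma\to0$, the quantities in Lemma 2.1 converge to limits satisfying

$$d=O(\varepsilon),\qquad a=2\varphi(\tfrac12)+O(\varepsilon),\qquad V=2\varepsilon Q(\tfrac12)+O(\varepsilon^2).$$

The factor $\sigma^2a/V$ tends to zero, so $\psi$ is 1-Lipschitz for small $\sigma$ and comes from a convex loss. Moreover,

$$\lim_{\sigma\to0}\delta\sigma^2=\varepsilon\left(\frac{Q(1/2)}{2\varphi(1/2)^2}+O(\varepsilon)\right),\qquad\frac{Q(1/2)}{2\varphi(1/2)^2}<1.25.$$

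By continuity in $\sigma$, all large $\delta$ occur. ∎

## 5 Conclusion

Within the asymptotic system of [1], the optimal curve of the Signed model cannot be improved by any choice of label function and convex margin loss. Adding ridge regularization and label-dependent losses lowers the least sampling ratio needed for effective noise $\sigma$ by exactly $\sigma^2/(1+\sigma^2)$, which is less than one sample per dimension.

Two questions remain open. For label-dependent binary losses without regularization, our results place the optimum between $\sigma_{\rm B}$ and $\sigma_{\rm sgn}$ but do not determine it. For $K\ge3$, we do not know whether threshold quantizers are optimal at every finite $\delta$.

## Appendix A. Proof of Proposition 3.1

We decompose $\psi$ into step functions. For each step function, we show that the best label function does no better than the Signed model does with a possibly different step function.

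### A.1 Reduction to two thresholds

For $t>0$, let $\chi_t=\mathbf 1_{\{\psi>t\}}-\mathbf 1_{\{\psi<-t\}}$. Then $\psi=\int_0^\infty\chi_t\,dt$ and $\psi^2=2\int_0^\infty t|\chi_t|\,dt$. By Fubini's theorem, the left side of (8) is $2\int_0^\infty\Lambda_t\,dt$, where

$$\Lambda_t=\mathbb E\big[(G-bZ)\chi_t(W)-t|\chi_t(W)|\big].$$

The right side is $2\int_0^\infty\Lambda_t^\star\,dt$, where $\Lambda_t^\star=\mathbb E(|h_b(W_0)|-t)_+$. It suffices to prove $\Lambda_t\le\Lambda^\star_t$ for each fixed $t>0$.

Since $\psi$ is nondecreasing, outside at most two points we have

$$\chi_t(w)=\mathbf 1_{\{w>\sigma B\}}-\mathbf 1_{\{w<-\sigma A\}}$$

for some $A,B\in[-\infty,\infty]$ with $-A\le B$.

Let $k=\varphi-tQ$, so that $k'(x)=(t-x)\varphi(x)$. The function $k$ increases from $-t$ on $(-\infty,t]$ and decreases to $0$ on $[t,\infty)$. Integrating over $G$ gives $\Lambda_t=\mathbb E\,g_{A,B}(Z/\sigma)$, where

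$$g_{A,B}(\theta)=k(A+\theta)+k(B-\theta)+b\sigma\theta\,\big[Q(A+\theta)-Q(B-\theta)\big].$$

Put $\Theta=|S|/\sigma$. Its density $2\omega$ is strictly decreasing on $(0,\infty)$. In the case $Z=|S|$, conditioning on $W_0$ gives

$$\mathbb E\,g_{A',B'}(\Theta)\le\Lambda^\star_t\qquad\text{whenever }-A'\le B'.\tag{9}$$

For general $Z$,

$$\Lambda_t\le\mathbb E\max\{g_{A,B}(\Theta),\,g_{A,B}(-\Theta)\}.\tag{10}$$

Since $g_{A,B}(-\theta)=g_{B,A}(\theta)$, replacing $Z$ by $-Z$ if necessary lets us assume $A\le B$. Thus $|A|\le B$.

### A.2 The gain from changing a label

Define the odd function

$$d_c(\theta)=k(c-\theta)-k(c+\theta)=\int_{c-\theta}^{c+\theta}(x-t)\varphi(x)\,dx,$$

with $d_{\pm\infty}=0$. For $\theta>0$,

$$\begin{aligned}g_{A,B}(-\theta)-g_{A,B}(\theta)={}&d_A(\theta)-d_B(\theta)\\&-b\sigma\theta\big[Q(A+\theta)+Q(A-\theta)-Q(B+\theta)-Q(B-\theta)\big].\end{aligned}$$

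The bracket is nonnegative, and it is positive if $A<B$.

For finite $c$, write $d_c(\theta)=n_c(m_c-t)$. Here $n_c$ is the Gaussian mass of $[c-\theta,c+\theta]$ and $m_c$ is the conditional mean on that interval. From $|A|\le B$ we get $n_A\ge n_B$ and $m_A\le m_B$. Hence $d_B(\theta)<0$ implies $d_A(\theta)\le d_B(\theta)$. In all cases, therefore,

$$g_{A,B}(-\theta)-g_{A,B}(\theta)\le d_A(\theta)_+,\tag{11}$$

with strict inequality if $b>0$ and $A<B$.

### A.3 Moving the threshold

If $A=\infty$, then $\chi_t=0$ and there is nothing to prove. Two cases remain.

**Case 1: $A\le t$.** For finite $A$ we have $m_A\le\max\{A,0\}\le t$. So $d_A\le0$ on $(0,\infty)$, and this also holds for $A=-\infty$. By (9)–(11),

$$\Lambda_t\le\mathbb E\,g_{A,B}(\Theta)\le\Lambda_t^\star.$$

**Case 2: $t<A<\infty$.** Choose $A_0<t$ with $k(A_0)=k(A)$. Put $L=A-A_0$ and $c=(A+A_0)/2$.

We have $d_c(L/2)=0$, so the Gaussian conditional mean on $[A_0,A]$ equals $t>0$. Hence $c>0$, and $-A_0<A\le B$. In particular, (9) applies to the pair $(A_0,B)$.

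Next,

$$d_c'(x)=\big(\varphi(c+x)+\varphi(c-x)\big)\big(c-t-x\tanh(cx)\big).$$

The last factor is strictly decreasing for $x>0$. Since $d_c(0)=d_c(L/2)=0$,

$$d_c>0\ \text{ on }(0,L/2),\qquad d_c<0\ \text{ on }(L/2,\infty).\tag{12}$$

By (11) and the inequality $Q(A_0+\theta)\ge Q(A+\theta)$, for $\theta>0$ we have

$$g_{A_0,B}(\theta)-\max\{g_{A,B}(\theta),g_{A,B}(-\theta)\}\ge H(\theta),$$

where

$$H(\theta)=k(A_0+\theta)-\max\{k(A-\theta),k(A+\theta)\}.$$

We examine $H$ on two ranges, using $k(A_0+\theta)-k(A-\theta)=d_c(L/2-\theta)$.

- For $0<\theta\le L$, the point $A-\theta$ lies in $[A_0,A]$. So $k(A-\theta)\ge k(A)\ge k(A+\theta)$, and $H(\theta)=d_c(L/2-\theta)$.
- For $\theta>L$, (12) gives $d_c(L/2-\theta)>0$. Also $k(A_0+\theta)>k(A+\theta)$, since $t<A_0+\theta<A+\theta$. So $H(\theta)>0$.

Pairing the points $L/2\pm x$ and using (12),

$$\mathbb E\,H(\Theta)\ge2\int_0^{L/2}d_c(x)\,\big[\omega(L/2-x)-\omega(L/2+x)\big]\,dx>0.$$

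Therefore $\Lambda_t<\mathbb E\,g_{A_0,B}(\Theta)\le\Lambda_t^\star$. This proves (8).

### A.4 Equality

Suppose that $b>0$ and equality holds in (8). Then $\Lambda_t=\Lambda_t^\star$ for almost every $t$.

If $A=B$ for almost every $t$, then $\psi$ is odd almost everywhere. The left side of (8) then does not depend on the signs of $Z$, so it equals

$$\mathbb E[h_b(W_0)^2]-\mathbb E[(h_b(W_0)-\psi(W_0))^2].$$

The subtracted term is positive, because $h_b$ is continuous with $h_b(0)<0$ and so is not odd. This contradicts equality.

Hence there is a level $t$ with $A\ne B$ and $\Lambda_t=\Lambda_t^\star$. After the reflection in Section A.1, we have $A<B$. Case 2 gives a strict inequality, so Case 1 holds. By the strict form of (11), $g_{A,B}(-\theta)<g_{A,B}(\theta)$ for all $\theta>0$. Equality in (10) now forces $Z\ge0$ almost surely, up to that reflection. ∎

## Appendix B. Proof of Proposition 3.2

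### B.1 One label

**Lemma B.1.** *Let $P=\Phi(v)$, where $v$ is $C^1$ with $|v'|\le1$, and let $v^\star=\max_{[-\rho,\rho]}v$. For nondecreasing $u$,*

$$\int_{-\rho}^{\rho}(-2uP'-u^2P)\le\int_{v(-\rho)}^{v^\star}\frac{\varphi^2}{\Phi}+\int_{v(\rho)}^{v^\star}\frac{\varphi^2}{\Phi}.$$

*Proof.* With level sets taken inside $[-\rho,\rho]$, the left side equals

$$2\int_0^\infty\left[\int_{\{u<-t\}}(P'-tP)+\int_{\{u>t\}}(-P'-tP)\right]dt.$$

The set $\{u<-t\}$ is empty or an interval with endpoints $-\rho$ and some $z$. If $v(z)\le v(-\rho)$, its integral is nonpositive. Otherwise $v'\le1$ gives

$$\int_{-\rho}^{z}(P'-tP)\le\int_{-\rho}^{z}\big(\varphi(v)-t\Phi(v)\big)v'\le\int_{v(-\rho)}^{v^\star}(\varphi-t\Phi)_+.$$

Reflecting $x$ gives the same bound for $\{u>t\}$, with $v(\rho)$ in place of $v(-\rho)$. Finally, $2\int_0^\infty(\varphi-t\Phi)_+\,dt=\varphi^2/\Phi$. ∎

By (5), the lemma applies to each $P_j$.

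### B.2 Any number of labels

Let $\Gamma(p)=\int_{-\infty}^{\Phi^{-1}(p)}\varphi^2/\Phi$. Its derivative $R(\Phi^{-1}(p))$ is decreasing, so $\Gamma$ is concave. Since $\Gamma(0)=0$ and $\Gamma(1)=c_0/2$, we have $\Gamma(p)\ge pc_0/2$. Lemma B.1 and $\sum_jP_j=1$ give

$$I(\rho)\le\sum_{j=1}^K\big[c_0-\Gamma(P_j(-\rho))-\Gamma(P_j(\rho))\big]\le(K-1)c_0.$$

### B.3 Two labels

Write $P_1=\Phi(v)$ and $P_2=\Phi(-v)$. Let $[p,q]$ be the range of $v$ on $[-\rho,\rho]$. Exchanging the labels if necessary, assume that a minimizer of $v$ lies at or to the left of a maximizer. Put $l_-=v(-\rho)-p$ and $l_+=q-v(\rho)$. Since $|v'|\le1$,

$$l_-+(q-p)+l_+\le2\rho.\tag{13}$$

Let $D=\varphi^2/Q-\varphi^2/\Phi$. This function is odd, positive on $(0,\infty)$, and satisfies $|D|\le F$. Adding the bounds of Lemma B.1 for the two labels gives

$$I(\rho)\le\int_p^qF+\int_p^{p+l_-}D-\int_{q-l_+}^{q}D.$$

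We claim that $-\int_{q-l}^qD\le\int_q^{q+l}F$ for all $q\in\mathbb R$ and $l\ge0$.

- If $q\le0$, then $-D(q-x)\le F(q-x)\le F(q+x)$ for $x\ge0$. Integrate over $x\in[0,l]$.
- If $q>0$, oddness gives $-\int_{q-l}^qD=\int_q^{|q-l|}D\le\int_q^{q+l}D\le\int_q^{q+l}F$.

By reflection, $\int_p^{p+l}D\le\int_{p-l}^pF$ as well. Therefore

$$I(\rho)\le\int_{p-l_-}^{q+l_+}F\le\int_{-\rho}^{\rho}F.$$

The last step uses (13) and the fact that $F$ is even and decreasing on $[0,\infty)$. ∎
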